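# Nontangential sensitivity relations for state constrained differential inclusions under an inner cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mayer problem for a differential inclusion, measurable in time and Lipschitz in the state. The cost is lower semicontinuous, and the state constraint contains a field of open convex cones along the optimal trajectory. With no controllability assumption and no regularity of the value function, we find a nontrivial, possibly abnormal, Euler–Lagrange multiplier satisfying a partial sensitivity relation at every time and the full relation almost everywhere. Both relations involve only the first order behaviour of the value function at the current point and inside the cone. Under the assumptions of Frankowska and Mazzola the multiplier is normal, and their subgradients are replaced by a nontangential Michel–Penot gradient. This set reduces to the derivative whenever the latter exists, also on the boundary. For every directionally differentiable Lipschitz function on a solid convex cone, we construct a problem showing that no smaller closed convex set can be used.

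**Mathematics Subject Classification (2020).** 49K21, 49K40, 49J52.

**Keywords.** Differential inclusion, State constraint, Value function, Adjoint state, Sensitivity, Michel–Penot gradient, Normality.

## 1. Introduction

In economics and engineering the adjoint state of an optimal control problem is read as a price: it should tell how the optimal cost reacts to a small displacement of the state. When the value function is smooth, a differentiation justifies this reading. State constraints usually destroy smoothness, and the value function may even be infinite arbitrarily close to an optimal trajectory. Adjoint states may then jump and need not be unique. One has to ask which of them is a price, and in what sense.

To fix the setting, let $K\subset\mathbb R^n$ be closed, $x_0\in K$, let $F:[0,1]\times\mathbb R^n\rightsquigarrow\mathbb R^n$ have nonempty compact values, and let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. An absolutely continuous arc is a *feasible trajectory* if
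$$x'(t)\in F(t,x(t))\ \text{ a.e.},\qquad x(t)\in K\ \text{ for all } t.$$
The Mayer problem consists in minimizing $g(x(1))$ over feasible trajectories on $[0,1]$ with $x(0)=x_0$. Its value function and Hamiltonian are
$$V(t,y)=\inf\{g(x(1))\mid x(\cdot)\text{ feasible on }[t,1],\ x(t)=y\},\qquad H(t,x,q)=\max_{v\in F(t,x)}\langle q,v\rangle,$$
where $\inf\emptyset=+\infty$. For an optimal trajectory $\bar x$ with adjoint state $q$, the *partial* and *full sensitivity relations* are nonsmooth versions of
$$-q(t)=\nabla_xV(t,\bar x(t)),\qquad \big(H(t,\bar x(t),q(t)),-q(t)\big)=\nabla V(t,\bar x(t)).\tag{1.1}$$

For $K=\mathbb R^n$, Clarke and Vinter [9] and Vinter [19] proved them with generalized gradients. For more regular data they hold with superdifferentials [5, 6]. State constraints were treated in [7] and [3]. Frankowska and Mazzola [12, Theorem 5.3] obtained both relations with one adjoint state, for differential inclusions and nonsmooth $K$. They assume that $g$ is locally Lipschitz and impose an inward pointing condition, which makes $V$ locally Lipschitz. Bettiol, Frankowska and Vinter [2], again under inward pointing conditions, added the Euler–Lagrange inclusion and a partial relation with frozen time variable, valid almost everywhere. In [4, 13] controllability is avoided by passing to the Lipschitz value function of an auxiliary unconstrained problem.

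The subgradients of [2, 3, 12] collect limits of gradients from all nearby points of $\operatorname{Int}K$. They need not be singletons where $V$ is differentiable relative to $K$, so these results do not yield (1.1) at such points. In Example 6.1, a real analytic control system constrained to a half-space has an infinite dimensional family of adjoint states that obey the relations of [2, 12]. Only one of them obeys (1.1).

Here we assume only that $K$ contains, to first order, a field of open convex cones $\Gamma(t)$ with vertices $\bar x(t)$ (Definition 2.2). From the difference quotients of $V$ at $(t,\bar x(t))$, in directions of $\Gamma(t)$, we build normal cones $N_x^\diamond V$ and $N^\diamond V$. Under standard measurability, growth and Lipschitz assumptions on $F$, Theorem 5.1 gives a nontrivial Euler–Lagrange multiplier, with cost component $\lambda\ge0$, such that
$$(-q(t),-\lambda)\in N_x^\diamond V(t,\bar x(t))\quad\text{for all }t\in[0,1],\tag{1.2}$$
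$$\big(H(t,\bar x(t),q(t)),-q(t),-\lambda\big)\in N^\diamond V(t,\bar x(t))\quad\text{a.e.}\tag{1.3}$$
For very irregular $V$ these cones may be the whole space. But (1.2) gives $-q(t)=\lambda\nabla_xV(t,\bar x(t))$ at each time when the gradient exists, even if it exists only nontangentially.

Normality is then deduced from the sensitivity relation. For Lipschitz $g$, it suffices that the nontangential gradient exist at $t=0$ and at a dense set of times. Normality also holds under the assumptions of [12]. In that case (1.2) and (1.3) become inclusions into nontangential Michel–Penot gradients, which are contained in the subgradients of [2, 12]. Theorem 6.2 shows, for directionally differentiable functions on convex cones, that they cannot be reduced further among closed convex sets.

Several ideas are borrowed. Reading sensitivity relations from a system with added velocities is the method of [9, 19]. It has a static counterpart in the squeeze theorems of Lewis and Lucchetti [14]. Inner cones of feasible directions go back to Dubovitskii and Milyutin [10]. Definition 3.1 combines the derivative of Michel and Penot [15] with Rockafellar's hypertangents [17]. Multipliers are extracted from an infeasibility statement by Ekeland's principle [11], as in proofs of the extremal principle [16].

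Section 2 collects notation and known results. Section 3 introduces the normal cones and shows that the partial relation implies the full one. Section 4 deals with limits of multipliers. The main theorem is proved in Sect. 5, and its sharpness is discussed in Sect. 6.

## 2. Preliminaries

We write $B$ for the closed unit ball, $B(x,r)=x+rB$, $d_E$ for the distance to a set $E$, and $E^\circ=\{\zeta\mid\langle\zeta,u\rangle\le0\ \forall u\in E\}$. The norm of an absolutely continuous arc on $[a,b]$ is $\|x\|_{W^{1,1}}=|x(a)|+\int_a^b|x'|$. The Clarke tangent and normal cones are $C_E(x)$ and $N_E(x)$. The limiting normal cone is $N_E^*(x)$, the limiting subdifferential is $\partial^*f(x)$, and the generalized gradient of $H(t,\cdot,\cdot)$ is $\partial H(t;x,q)$; see [8, 18, 20].

Our standing assumption is:

**(A)** $F(\cdot,x)$ is measurable for all $x$. For some $\gamma\in L^1$, $F(t,x)\subset\gamma(t)(1+|x|)B$. For each $R>0$ there is $k_R\in L^1$ such that $F(t,\cdot)$ is $k_R(t)$-Lipschitz on $RB$ for a.e. $t$.

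We fix an optimal trajectory $\bar x$ with finite cost $\bar w=g(\bar x(1))$, and put $R=\|\bar x\|_\infty+1$, $k=k_R$. The function $V$ does not take the value $-\infty$, is nondecreasing along feasible trajectories, and satisfies $V(t,\bar x(t))\equiv\bar w$.

Filippov's theorem [1, Theorem 10.4.1] is used in the following form. Given an arc $y$, put $\delta=e^{\|k\|_1}\int\operatorname{dist}(y'(t),F(t,y(t)))\,dt$. If $\|y\|_\infty+\delta<R$, there is an $F$-trajectory $x$ with the same initial point and $\|x-y\|_{W^{1,1}}\le\delta$.

Three facts of nonsmooth analysis are also needed.

* **(F1)** For a.e. $t$, if $|x|<R$ and $(\xi,q)\in N^*_{\operatorname{Gr}F(t,\cdot)}(x,v)$, then $|\xi|\le k(t)|q|$. If $F$ has convex values, then also $(-\xi,v)\in\partial H(t;x,q)$ [20, Chapter 7].
* **(F2)** If $E$ is closed, each $\zeta\in\partial^*d_E(z)$ belongs to $N_E^*(e)\cap B$ for some point $e\in E$ nearest to $z$. Moreover $|\zeta|=1$ if $z\notin E$ [18, Example 8.53].
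* **(F3)** If $E$ is closed and $x\in E$, then $y\in\operatorname{Int}C_E(x)$ if and only if $(E\cap B(x,\varepsilon))+[0,\varepsilon]B(y,\varepsilon)\subset E$ for some $\varepsilon>0$ [17].

The next statement is a special case of the necessary conditions of Vinter and Zheng [21]; see [20, Theorem 10.3.1].

**Proposition 2.1.** *Let $X^*$ minimize $\ell(X(0),X(T))$, among arcs uniformly close to it, subject to*
$$X'\in\Phi(s,X)\ \text{ a.e.},\qquad X(0)\in C,\qquad \kappa(s,X(s))\le0\ \text{ on }[0,T].$$
*Suppose that $\ell$ is Lipschitz and $C$ is closed. Let $\Phi$ have nonempty compact values, be measurable in $s$, and be Lipschitz in $X$ near $X^*$ with an integrable constant. Let $\kappa$ be upper semicontinuous, and Lipschitz in $X$ uniformly in $s$.*

*Then there are $\lambda_0\ge0$, an absolutely continuous $P$ and a finite Borel measure $\mu\ge0$, not all zero, and a $\mu$-integrable $\sigma$ with*
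$$\sigma(s)\in\operatorname{co}\{\lim\nabla_X\kappa(s_l,X_l)\mid(s_l,X_l)\to(s,X^*(s)),\ \kappa(s_l,X_l)>0\}\quad\mu\text{-a.e.},$$
*such that $\Pi(s)=P(s)+\int_{[0,s]}\sigma\,d\mu$ has the following properties:*

* *$P'(s)\in\operatorname{co}\{\xi\mid(\xi,\Pi(s))\in N^*_{\operatorname{Gr}\Phi(s,\cdot)}(X^*(s),X^{*\prime}(s))\}$ a.e.;*
* *$X^{*\prime}(s)$ maximizes $\langle\Pi(s),\cdot\rangle$ over $\Phi(s,X^*(s))$ a.e.;*
* *$(P(0),-\Pi(T))\in\lambda_0\partial^*\ell(X^*(0),X^*(T))+N_C^*(X^*(0))\times\{0\}$.*

Our only requirement on $K$ is the existence of the following object.

**Definition 2.2.** A *cone field along $\bar x$* is a map $\Gamma:[0,1]\rightsquigarrow\mathbb R^n$ such that:

* its values are nonempty, convex and stable under multiplication by positive numbers;
* its graph $\Omega$ is open in $[0,1]\times\mathbb R^n$;
* for every compact $Q\subset\Omega$ there is $h_Q>0$ with $\bar x(t)+hy\in K$ for all $(t,y)\in Q$ and $0<h\le h_Q$.

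By (F3), $\Gamma(t)=\operatorname{Int}C_K(\bar x(t))$ is a cone field whenever these sets are nonempty, and then $\Gamma(t)^\circ=N_K(\bar x(t))$. Other choices can be useful. Suppose that $\bar x$ runs along the third axis of $\mathbb R^3$. For $K=\{|x_2|\le|x_1|\}$ the Clarke cone has no interior, but $\{|y_2|<y_1\}$ is a cone field. For $K=\{x_2\le|x_1|\}$ the field $\{y_2<0\}$ has a polar strictly smaller than $N_K$.

From now on a cone field $\Gamma$ is fixed. A partition of unity gives a continuous $\theta:[0,1]\to\mathbb R^n$ with $B(\theta(t),1)\subset\Gamma(t)$. In particular
$$|\zeta|\le-\langle\zeta,\theta(t)\rangle\qquad\text{for all }\zeta\in\Gamma(t)^\circ.\tag{2.1}$$

For comparison we recall the relaxed inward pointing condition of [12], in its tangent form.

**(IP)** $F$ is locally bounded at each $(t,x)\in[0,1]\times\partial K$, and for each such point there is a null set $A\subset[0,1]$ with the following property. For every $v\in\operatorname{Limsup}F(s,y)$ outside $\operatorname{Int}C_K(x)$, there is $w\in\operatorname{Liminf}\operatorname{co}F(s,y)$ with $w-v\in\operatorname{Int}C_K(x)$. Both Kuratowski limits are taken as $(s,y)\to(t,x)$, $s\notin A$.

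This condition forces $\operatorname{Int}C_K(x)\ne\emptyset$ on $K$. Suppose that (A) and (IP) hold, $\gamma\in L^\infty$ and $g$ is locally Lipschitz. Then, by [12, Theorem 5.1], $V$ is locally Lipschitz on $[0,1]\times K$ and does not change when $F$ is replaced by $\operatorname{co}F$.

## 3. Nontangential normals to the epigraph

Fix a set of scales $\mathcal R\subset(0,1]$ with $\inf\mathcal R=0$. The basic choice is $\mathcal R=(0,1]$; a smaller set can only make the normal cones below smaller. Let $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be finite at $x$, let $G\subset\mathbb R^d$ be a nonempty open convex cone, and put
$$f_h(y)=\frac{f(x+hy)-f(x)}h.$$

**Definition 3.1.** Points $z,z'\in G\times\mathbb R$ form an *exit pair* if there are $h_l\to0$ in $\mathcal R$, $z_l\to z$ and $z_l'\to z'$ with $z_l\in\operatorname{epi}f_{h_l}$ and $z_l'\notin\operatorname{epi}f_{h_l}$. Let $T^\diamond f(x)$ be the set of $u\in\mathbb R^{d+1}$ such that no exit pair satisfies $z'-z=su$ with $s>0$. Define
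$$N^\diamond f(x)=(T^\diamond f(x))^\circ,\qquad\partial^\diamond f(x)=\{\xi\mid(\xi,-1)\in N^\diamond f(x)\}.$$
We call $\xi$ the *nontangential gradient* of $f$ at $x$ if $f_h\to\langle\xi,\cdot\rangle$ locally uniformly in $G$ as $h\to0$ in $\mathcal R$.

**Proposition 3.2.**

(i) *The cone $T^\diamond f(x)$ is stable under addition. If $D\subset T^\diamond f(x)$ is closed and $Q\subset G\times\mathbb R$ is compact, then for all small $h\in\mathcal R$,*
$$z,z'\in Q,\quad z'-z\in D,\quad z\in\operatorname{epi}f_h\quad\Longrightarrow\quad z'\in\operatorname{epi}f_h.$$

(ii) *If $f$ has the nontangential gradient $\xi$ at $x$, then $N^\diamond f(x)=\mathbb R_+(\xi,-1)$.*

(iii) *Let $f$ be Lipschitz on a set $E\ni x$ that contains $x+hQ$ for every compact $Q\subset G$ and all small $h>0$. Put*
$$f^\diamond(v)=\sup_{s>0;\ y,\,y+sv\in G}\ \limsup_{\mathcal R\ni h\to0}\frac{f_h(y+sv)-f_h(y)}s.$$
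*Then*
$$N^\diamond f(x)=\{(\zeta,-\lambda)\mid\lambda\ge0,\ \langle\zeta,v\rangle\le\lambda f^\diamond(v)\ \forall v\},\tag{3.1}$$
$$\partial^\diamond f(x)\subset\partial^0f(x):=\operatorname{co}\operatorname*{Limsup}_{x'\to x,\ x'\in\operatorname{Int}E}\{\nabla f(x')\}.\tag{3.2}$$
*If moreover $f_h\to W$ on $G$ as $h\to0$ in $\mathcal R$, then $\partial^\diamond f(x)$ is the closed convex hull of the gradients of $W$ at its points of differentiability in $G$.*

*Proof.* (i) Let $z,z'$ be an exit pair with $z'-z=s(u_1+u_2)$. For large $m$, the polygonal line from $z$ to $z'$ with alternating steps $su_1/m$ and $su_2/m$ lies in $G\times\mathbb R$. Replace its endpoints by $z_l,z_l'$. One of its $2m$ steps leads from $\operatorname{epi}f_{h_l}$ to the complement, and it is the same step for infinitely many $l$. Hence $u_1$ or $u_2$ is not in $T^\diamond f(x)$. If the second assertion failed, compactness would give an exit pair with difference in $D$.

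(ii) Every exit pair with difference $s(v,\beta)$ satisfies $\beta\le\langle\xi,v\rangle$. Conversely, let $\beta<\langle\xi,v\rangle$ and $y,y+sv\in G$. Then the points $(y,f_h(y))$ and $(y+sv,f_h(y)+s\beta)$ produce an exit pair. So $T^\diamond f(x)$ lies between the half-spaces $\{\beta>\langle\xi,v\rangle\}$ and $\{\beta\ge\langle\xi,v\rangle\}$.

(iii) On compact subsets of $G$ the functions $f_h$ are uniformly bounded and uniformly Lipschitz for small $h$. Thus $f^\diamond$ is finite, and an exit pair with difference $s(v,\beta)$ satisfies $\beta\le f^\diamond(v)$. If $\beta<f^\diamond(v)$, the construction in (ii), along a suitable sequence of scales, gives an exit pair. Hence
$$\{\beta>f^\diamond(v)\}\subset T^\diamond f(x)\subset\{\beta\ge f^\diamond(v)\},$$
which yields (3.1).

For $y,y+sv\in G$ and small $h$, the segment $x+h[y,y+sv]$ lies in $\operatorname{Int}E$. The mean value theorem and the gradient formula [8, Theorems 2.3.7 and 2.5.1] then bound $f^\diamond$ by the support function of $\partial^0f(x)$. This proves (3.2). When $f_h\to W$, the same theorems give $f^\diamond(v)=\sup_{y\in G}\langle\nabla W(y),v\rangle$. $\square$

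**Remarks 3.3.** i) For Lipschitz $f$, $G=\mathbb R^d$ and $\mathcal R=(0,1]$, the set $\partial^\diamond f(x)$ is the Michel–Penot gradient [15]. Selecting scales can shrink it. For $f(x)=x\sin\log\log(1/|x|)$ near $0$, every number in $[-1,1]$ is the nontangential gradient at $0$ for some $\mathcal R$.

ii) Suppose that $\operatorname{epi}f$ is closed and its Clarke tangent cone at $(x,f(x))$ has nonempty interior. By (F3) this interior lies in $T^\diamond f(x)$, so $N^\diamond f(x)$ is contained in the Clarke normal cone. In general $T^\diamond f(x)$ may be empty, and then $N^\diamond f(x)=\mathbb R^{d+1}$.

We write $T_x^\diamond V$, $N_x^\diamond V$, $\partial_x^\diamond V$ for the objects attached to $V(t,\cdot)$ at $\bar x(t)$ with $G=\Gamma(t)$. For $0<t<1$, we write $T^\diamond V$, $N^\diamond V$, $\partial^\diamond V$ for those attached to $V$ at $(t,\bar x(t))$ with $G=\mathbb R\times\Gamma(t)$.

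**Theorem 3.4.** *Assume (A) and let $\Gamma$ be a cone field along $\bar x$. For almost every $t$ and all $q,\lambda$,*
$$(-q,-\lambda)\in N_x^\diamond V(t,\bar x(t))\quad\Longrightarrow\quad(\langle q,\bar x'(t)\rangle,-q,-\lambda)\in N^\diamond V(t,\bar x(t)).$$

The proof rests on the behaviour in time of the sets
$$O_h(t)=\{(y,a)\mid\bar w+ha<V(t,\bar x(t)+hy)\},$$
which are the complements of the rescaled epigraphs.

**Lemma 3.5.** *Almost every $t\in(0,1)$ has the following property. If $h_l\to0+$, $t_l-t=O(h_l)$, $z\in\Gamma(t)\times\mathbb R$ and $\operatorname{dist}(z,O_{h_l}(t))\to0$, then $\operatorname{dist}(z,O_{h_l}(t_l))\to0$.*

*Proof.* Consider a compact interval $\Delta$ with rational endpoints, a point $z_0=(y_0,a_0)\in\mathbb Q^{n+1}$ and a rational $r>0$ such that $\Delta\times B(y_0,2r)\subset\Omega$. Put
$$d_h(t)=\min\{r,\operatorname{dist}(z_0,O_h(t))\},\qquad L(t)=(|y_0|+r)e^{\|k\|_1}\int_0^tk.$$

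*Step 1.* We claim that $m_h=L-d_h$ is nondecreasing on $\Delta$ for all small $h$. Let $t<t'$ in $\Delta$. The inequality $d_h(t')\le d_h(t)+L(t')-L(t)$ is obvious if $d_h(t)=r$ or $L(t')-L(t)\ge r$.

Otherwise take any $(y,a)\in O_h(t)\cap B(z_0,r)$. Filippov's theorem gives an $F$-trajectory $x$ on $[t,t']$ with
$$x(t)=\bar x(t)+hy,\qquad\|x-\bar x-hy\|_\infty\le h(L(t')-L(t))\le hr.$$
It stays in $\bar x(\cdot)+hB(y_0,2r)$, so it is feasible when $h$ is below a threshold depending only on $(\Delta,z_0,r)$. Since $V$ is nondecreasing along $x$, the point $((x(t')-\bar x(t'))/h,a)$ belongs to $O_h(t')$. The claim follows.

*Step 2.* Extend $m_h$ to $\mathbb R$ by its values at the endpoints of $\Delta$. Then
$$\int_{\mathbb R}\big(m_h(t+\sqrt h)-m_h(t-\sqrt h)\big)\,dt\le2\sqrt h\,(L(1)+r).$$
These bounds are summable over $h=i^{-4}$, $i\in\mathbb N$. Hence, for a.e. $t\in\operatorname{Int}\Delta$, the oscillation of $d_{i^{-4}}$ on $[t-i^{-2},t+i^{-2}]$ tends to zero. Discard the exceptional sets of the countably many triples $(\Delta,z_0,r)$.

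*Step 3.* Let $t$ be one of the remaining points, and let $h_l,t_l,z$ be as in the statement. The set $hO_h(s)$ does not depend on $h$, and $(i+1)^4/i^4\to1$. So we may suppose that each $h_l$ has the form $i^{-4}$. Choose a triple with $t\in\operatorname{Int}\Delta$ and $|z-z_0|<r$. Then
$$\limsup d_{h_l}(t_l)=\limsup d_{h_l}(t)<r,$$
whence $\limsup\operatorname{dist}(z,O_{h_l}(t_l))<2r$. As $r$ can be arbitrarily small, the lemma is proved. $\square$

*Proof of Theorem 3.4.* Take $t$ as in Lemma 3.5 such that $\bar x'(t)$ exists. By polarity, it suffices to show that
$$(\alpha,v,\beta)\in T^\diamond V(t,\bar x(t))\quad\Longrightarrow\quad u:=(v-\alpha\bar x'(t),\beta)\in T_x^\diamond V(t,\bar x(t)).$$
Suppose that the conclusion fails. Then there are $s>0$, $h_l\to0$ in $\mathcal R$, $z_l\notin O_{h_l}(t)$ and $z_l'\in O_{h_l}(t)$, with limits $z=(y,a)$ and $z+su$ in $\Gamma(t)\times\mathbb R$. Divide $[z_l,z_l']$ into a large fixed number of equal parts, and retain a part that starts outside $O_{h_l}(t)$ and ends in it. Passing to a subsequence, we may thus assume that $y+sv\in\Gamma(t)$.

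Put $t_l=t+h_ls\alpha$. Lemma 3.5 provides $z_l''\in O_{h_l}(t_l)$ tending to $z+su$. Consider the difference quotient of $V$ at $(t,\bar x(t))$ with step $h_l$. Its epigraph contains $(0,z_l)$ and does not contain
$$\Big(s\alpha,\ z_l''+\Big(\frac{\bar x(t_l)-\bar x(t)}{h_l},0\Big)\Big).$$
The limits form an exit pair with difference $s(\alpha,v,\beta)$. Hence $(\alpha,v,\beta)\notin T^\diamond V(t,\bar x(t))$. $\square$

## 4. Limits of multipliers

The condition at the initial time is expressed through a lower semicontinuous $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ such that $\varphi(x_0)=-\bar w$ and, for every compact $Q\subset\Gamma(0)$,
$$\liminf_{\mathcal R\ni h\to0}\ \inf_{y\in Q}\frac{\varphi(x_0+hy)+V(0,x_0+hy)}h\ge0.\tag{4.1}$$
We call such a function an *initial cost*. One always exists: take $\varphi=+\infty$ outside $x_0$.

Given an absolutely continuous $p$ and an $\mathbb R^n$-valued Borel measure $\eta$ on $[0,1]$, set
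$$q^-(t)=p(t)+\eta([0,t)),\qquad q^+(t)=p(t)+\eta([0,t]).$$

**Definition 4.1.** The triple $(\lambda,p,\eta)$ is a *multiplier* if

* **(M1)** $d\eta/d|\eta|(t)\in\Gamma(t)^\circ$ for $|\eta|$-a.e. $t$;
* **(M2)** $p'(t)\in\operatorname{co}\{\xi\mid(\xi,q^+(t))\in N^*_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\bar x'(t))\}$ a.e.;
* **(M3)** $\langle q^+(t),\bar x'(t)\rangle=H(t,\bar x(t),q^+(t))$ a.e.;
* **(M4)** $(-q^+(1),-\lambda)\in N^*_{\operatorname{epi}g}(\bar x(1),\bar w)$ and $(p(0),-\lambda)\in N^*_{\operatorname{epi}\varphi}(x_0,-\bar w)$.

An *adjoint state* of this multiplier is a function $q$ such that, for all $t\in[0,1]$,
$$q(t)\in\mathcal Q(t):=(q^-(t)+\Gamma(t)^\circ)\cap(q^+(t)-\Gamma(t)^\circ).$$

Condition (M4) implies $\lambda\ge0$. If $\Gamma(t)$ is a half-space, $\mathcal Q(t)$ is the segment $[q^-(t),q^+(t)]$. In general it is a closed set containing this segment, and (2.1) gives
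$$|\xi-q^+(t)|\le\|\theta\|_\infty|\eta(\{t\})|\qquad\text{for }\xi\in\mathcal Q(t).\tag{4.2}$$
Hence an adjoint state has bounded variation, equals $q^+$ outside the atoms of $\eta$, and has the one-sided limits $q^\pm$.

Let $\mathcal M$ be the set of multipliers satisfying
$$|(q^+(1),\lambda)|\le1,\qquad|\eta|([0,1])\le1,\qquad|(q^+(1),\lambda)|-\int\langle\theta,d\eta\rangle\ge1.\tag{4.3}$$
We endow it with the metrizable topology of convergence of $\lambda$, uniform convergence of $p$ and weak-$*$ convergence of $\eta$.

**Lemma 4.2.** *Let the triples $(\lambda_j,p_j,\eta_j)$ satisfy (4.3). Let $\varepsilon_j\to0$, $x_j\to\bar x$ uniformly and $v_j\to\bar x'$ in $L^1$, with $v_j(t)\in F(t,x_j(t))$ a.e. Suppose that:*

(a) *whenever $\Delta$ is a compact interval and $\Delta\times\{y\}\subset\Omega$, the measure $\langle y,\eta_j\rangle$ is nonpositive on $\Delta$ for large $j$;*

(b) *$p_j'(t)\in\operatorname{co}\{\xi\mid(\xi,q)\in N^*_{\operatorname{Gr}F(t,\cdot)}(x_j(t),v_j(t))\text{ for some }q\in B(q_j^+(t),\varepsilon_j)\}$ a.e.;*

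(c) *for a.e. $t$, $\langle q_j^+(t),v-v_j(t)\rangle\le\varepsilon_j|v-v_j(t)|$ for all $v\in F(t,x_j(t))$;*

(d) *the two inclusions (M4) hold up to errors of norm at most $\varepsilon_j$, at points of the epigraphs tending to $(\bar x(1),\bar w)$ and $(x_0,-\bar w)$.*

*Then a subsequence converges to an element of $\mathcal M$.*

*Moreover, fix $t\in[0,1]$ and let $\xi_j\to\xi$ along that subsequence. If for each $y\in\Gamma(t)$ and all large $j$*
$$\langle y,q_j^+(t)\rangle\le\langle y,\xi_j\rangle\le\langle y,q_j^-(t)\rangle,\tag{4.4}$$
*then $\xi$ belongs to the set $\mathcal Q(t)$ of the limit.*

*Proof.* By (F1), $|p_j'|\le k(|p_j|+1+\varepsilon_j)$ for large $j$, while $|p_j(1)|\le2$. Gronwall's lemma bounds the $p_j$ uniformly and the $p_j'$ by an integrable function. Along a subsequence, $\lambda_j\to\lambda$, $p_j\to p$ uniformly, $p_j'\to p'$ weakly in $L^1$ and $v_j\to\bar x'$ a.e. We may also assume that $\eta_j\to\eta$ and $|\eta_j|\to\bar\mu$ weakly-$*$. Then $q_j^+(t)\to q^+(t)$ at $t=1$ and outside the atoms of $\bar\mu$. Conditions (4.3), (M3) and (M4) follow by passing to the limit.

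For a.e. $t$, the sets whose convex hull is taken in (b) are nonempty and uniformly bounded. Their upper limit lies in the corresponding set of (M2), because the limiting normal cone has closed graph. So the distance from $p_j'(t)$ to the right-hand side of (M2) tends to zero. Mazur's lemma gives (M2).

By (a), $\langle y,\eta\rangle$ is nonpositive on the interior of $\Delta$ relative to $[0,1]$. Using rational $y$ and intervals with rational endpoints, we get (M1).

For the last assertion, let $\omega_\delta$ be the continuous function equal to $1$ on $(-\infty,t]$, equal to $0$ on $[t+\delta,\infty)$, and affine in between. Fix $y\in\Gamma(t)$ and a small $\delta>0$. For large $j$, (a) and (4.4) give
$$\int\omega_\delta(s)\langle y,\eta_j(ds)\rangle\le\langle y,\xi_j-p_j(t)\rangle\le\int\omega_\delta(s+\delta)\langle y,\eta_j(ds)\rangle.$$
Let $j\to\infty$ and then $\delta\to0$. We obtain $\langle y,q^+(t)\rangle\le\langle y,\xi\rangle\le\langle y,q^-(t)\rangle$ for all $y\in\Gamma(t)$, that is, $\xi\in\mathcal Q(t)$. $\square$

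## 5. Sensitivity relations for the adjoint state

**Theorem 5.1.** *Assume (A) and let $g$ be lower semicontinuous. Let $\bar x$ be optimal with finite cost, and let $\Gamma$ be a cone field along $\bar x$. Fix any set of scales $\mathcal R$ and any initial cost $\varphi$. Then there are a multiplier $(\lambda,p,\eta)\ne0$ and an adjoint state $q$ of it such that*
$$(-q(t),-\lambda)\in N_x^\diamond V(t,\bar x(t))\quad\text{for all }t\in[0,1],\tag{5.1}$$
$$\big(H(t,\bar x(t),q(t)),-q(t),-\lambda\big)\in N^\diamond V(t,\bar x(t))\quad\text{for a.e. }t\in[0,1].\tag{5.2}$$

Endpoint constraints are allowed, since $g$ may take the value $+\infty$. In this generality $\lambda$ may vanish. If $x_0\in\partial K$ and $\varphi=+\infty$ outside $x_0$, the multiplier may even be the degenerate one, with $\eta$ concentrated at $t=0$. In the next two corollaries (5.1) and the choice of $\varphi$ exclude this.

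**Corollary 5.2.** *Assume (A), let $g$ be locally Lipschitz, and let $\Gamma$ be a cone field along $\bar x$. Let $E$ be the set of times at which $V(t,\cdot)$ has a nontangential gradient $\xi(t)$ at $\bar x(t)$. If $E$ is dense in $[0,1]$ and contains $0$, then, for an affine initial cost, there is a multiplier with $\lambda=1$ and an adjoint state satisfying $-q(t)=\xi(t)$ for every $t\in E$.*

Put $\widehat V=-V(0,\cdot)$ on $K$ and $\widehat V=+\infty$ outside $K$.

**Corollary 5.3.** *Assume (A), let $g$ be locally Lipschitz, and let $\Gamma(t)=\operatorname{Int}C_K(\bar x(t))$ be nonempty for all $t$. Suppose that $V(t,\cdot)$ is Lipschitz on a neighbourhood of $\bar x(t)$ in $K$ for $t=0$ and for a dense set of times. No uniformity in $t$ is required. Then there are a triple $(1,p,\eta)$ satisfying (M1)–(M3) and an adjoint state $q$ such that*
$$-q^+(1)\in\partial^*g(\bar x(1)),\qquad p(0)\in\partial^*\widehat V(x_0),\tag{5.3}$$
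$$-q(t)\in\partial_x^\diamond V(t,\bar x(t))\quad\text{for all }t\in[0,1],\tag{5.4}$$
$$\big(H(t,\bar x(t),q(t)),-q(t)\big)\in\partial^\diamond V(t,\bar x(t))\quad\text{a.e.}\tag{5.5}$$
*The assumptions on $K$ and $V$ hold in particular when (IP) is satisfied and $\gamma\in L^\infty$.*

**Remark 5.4.** Corollary 5.3 implies [12, Theorem 5.3]. Under the assumptions of that theorem it can be applied to $\operatorname{co}F$, with the same $V$, $H$ and $\bar x$. By (F1), (M2) then gives the Hamiltonian inclusion
$$(-p'(t),\bar x'(t))\in\partial H(t;\bar x(t),q^+(t))\quad\text{a.e.}$$
By (3.2), the sets in (5.4) and (5.5) are contained in $\partial_x^0V$ and $\partial^0V$, formed with $E=K$ and $E=[0,1]\times K$. These are in turn contained in the subgradients $\partial_x^{int}V$ and $\partial^{int}V$ of [12]. Since $\partial_x^{int}V$ has closed graph and convex values, it also contains the one-sided limits of $-q$ and the segments joining them.

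The proof of Theorem 5.1 begins with finitely many times $0\le t_1<\dots<t_m\le1$, where $m\ge0$, and finite nonempty sets $U_i\subset T_x^\diamond V(t_i,\bar x(t_i))$. At each $t_i$ we stop the clock and let the state and the cost level move in the directions $-U_i$.

Put $T=m+1$, $I_i=[t_i+i-1,t_i+i]$ and $I=\bigcup_iI_i$. Let $\tau(s)$ be the Lebesgue measure of $[0,s]\setminus I$. Thus $\tau$ maps $[0,T]$ onto $[0,1]$ and equals $t_i$ on $I_i$. Set $\bar Z(s)=(\bar x(\tau(s)),\bar w)$ and choose $u_i\in U_i$.

We consider only integers $j$ so large that $B(\theta(t),1)\subset\Gamma(t')$ whenever $|t-t'|\le1/j$. Define
$$\rho_j(t,y)=\sup\{d_{\Gamma(t')}(y)\mid t'\in[0,1],\ |t'-t|\le1/j\}.$$
Since $\Omega$ is open, $\rho_j$ is upper semicontinuous. It is $1$-Lipschitz in $y$ and vanishes at $y=0$. As each $\Gamma(t')$ involved is a convex cone containing $B(\theta(t),1)$,
$$\rho_j(t,y+r\theta(t))\le\max\{\rho_j(t,y)-r,0\}\qquad\text{for }r\ge0.\tag{5.6}$$

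For $h\in(0,1/2]$, let $\mathcal Z_{j,h}$ be the set of arcs $Z=(x,w):[0,T]\to\mathbb R^{n+1}$ such that $\|Z-\bar Z\|_\infty\le h$ and
$$\begin{cases}
Z'(s)\in F(\tau(s),x(s))\times\{0\}&\text{a.e. outside }I,\\
Z'(s)\in-hj^{-2}u_i-\operatorname{co}(U_i\cup\{0\})&\text{a.e. in }I_i,\\
w(0)\le-\varphi(x(0))-hj^{-2}.
\end{cases}\tag{5.7}$$
Finally, put
$$\chi_{j,h}(s,x)=\rho_j\big(\tau(s),\,x-\bar x(\tau(s))-hj^{-2}\theta(\tau(s))\big),$$
$$J_{j,h}(Z)=d_{\operatorname{epi}g}(Z(T))+\max_{s\in[0,T]}\chi_{j,h}(s,x(s)).$$

**Lemma 5.5.** *For each $j$ and all sufficiently small $h\in\mathcal R$, the functional $J_{j,h}$ is strictly positive on $\mathcal Z_{j,h}$.*

*Proof.* Let $Q$ be the set of $(t,y)\in[0,1]\times B$ such that $B(y,j^{-2})\subset\overline{\Gamma(t')}$ for all $t'\in[0,1]$ with $|t'-t|<1/j$. The last inequality being strict, $Q$ is closed. Since $\Gamma(t)$ is open and convex, $Q$ is a compact subset of $\Omega$. It does not depend on $h$.

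Suppose that $J_{j,h}(Z)=0$ for some $Z\in\mathcal Z_{j,h}$, and write $z(s)=(y(s),a(s))=(Z(s)-\bar Z(s))/h$. The vanishing of $\chi_{j,h}$ gives $(\tau(s),y(s))\in Q$ for all $s$. So $x(s)\in K$ for all $s$, provided $h$ is small. We show that the inequality
$$w(s)<V(\tau(s),x(s))\tag{5.8}$$
propagates from $s=0$ to $s=T$. All smallness requirements on $h$ are independent of $Z$.

At $s=0$, (5.8) follows from (4.1) and the last line of (5.7). On the closure of each component of $[0,T]\setminus I$, the function $w$ is constant and $x$ is a feasible trajectory, up to a time shift. So (5.8) is preserved there.

Now let $I_i=[s_1,s_2]$. By (5.7), $z(s_1)-z(s_2)$ belongs to
$$D_i=j^{-2}u_i+\sum_{u\in U_i}\mathbb R_+u.$$
By Proposition 3.2(i), this closed set lies in $T_x^\diamond V(t_i,\bar x(t_i))$. Both $z(s_1)$ and $z(s_2)$ lie in the compact set $\{y\mid(t_i,y)\in Q\}\times[-1,1]$. The same proposition shows, for small $h\in\mathcal R$, that if (5.8) fails at $s_2$, then it fails at $s_1$.

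Consequently $w(T)<V(1,x(T))=g(x(T))$. This contradicts $Z(T)\in\operatorname{epi}g$. $\square$

For $t\in[0,1]$ and a finite nonempty $U\subset T_x^\diamond V(t,\bar x(t))$, let $\mathcal M(t,U)$ consist of those elements of $\mathcal M$ for which some $\xi\in\mathcal Q(t)$ satisfies $\langle(\xi,\lambda),u\rangle\ge0$ for all $u\in U$.

**Lemma 5.6.** *The set $\mathcal M\cap\bigcap_{i=1}^m\mathcal M(t_i,U_i)$ is nonempty.*

*Proof.* Choose $h_j\le1/2$ as in Lemma 5.5, and write $\mathcal Z_j,\chi_j,J_j$ for the objects with $h=h_j$.

*Step 1. Perturbed minimizers.* The arc $\bar Z-(0,h_jj^{-2})$ satisfies the initial condition in (5.7). It violates the differential inclusion by at most $h_jj^{-2}\sum_i|u_i|$ in $L^1$. Filippov's theorem, applied to (5.7), gives for large $j$ an arc $\widetilde Z_j\in\mathcal Z_j$ with
$$\|\widetilde Z_j-\bar Z\|_{W^{1,1}}\le Ch_jj^{-2},\qquad J_j(\widetilde Z_j)\le Ch_jj^{-2},$$
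where $C$ is independent of $j$.

The set $\mathcal Z_j$ is complete in the $W^{1,1}$ metric, and $J_j$ is continuous and nonnegative. Ekeland's principle yields $Z_j=(x_j,w_j)$ minimizing $J_j+j^{-1}\|\cdot-Z_j\|_{W^{1,1}}$ on $\mathcal Z_j$, with
$$\|Z_j-\bar Z\|_{W^{1,1}}\le2Ch_j/j.\tag{5.9}$$
For large $j$ the constraint $\|Z-\bar Z\|_\infty\le h_j$ is therefore inactive.

Add two scalar states $b,c$ with
$$b'=0,\qquad c'=j^{-1}|Z'-Z_j'(s)|,\qquad c(0)=0.$$
Put $b_j=\max_s\chi_j(s,x_j(s))$. Then $(Z_j,b_j,0)$ locally minimizes
$$d_{\operatorname{epi}g}(Z(T))+b(T)+c(T)+j^{-1}|Z(0)-Z_j(0)|$$
under these equations, (5.7), and the state constraint $\chi_j(s,x)-b\le0$. Proposition 2.1 applies to this problem.

*Step 2. The necessary conditions.* The velocity sets do not depend on $w,b,c$, so the corresponding components of $P$ are constant. Call the $w$-component $\lambda_j$. By transversality, the $b$-component is $0$ and the $c$-component is $-\lambda_0$. The selection $\sigma$ has the form $(\nu_j,0,-1,0)$ with $|\nu_j|\le1$. The terminal condition for $b$ thus reads $\mu_j([0,T])=\lambda_0$.

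Denote the $x$-components of $P$ and $\Pi$ by $\tilde p_j$ and $\tilde q_j$. On $I$ the velocity set does not depend on the state, so $\tilde p_j'=0$ there.

Outside $I$, the adjoint inclusion involves limiting normals $(\xi,\tilde q_j(s),-\lambda_0)$ to the image of $\operatorname{Gr}F(\tau(s),\cdot)$ under the Lipschitz map
$$(x,v)\mapsto(x,v,j^{-1}|v-x_j'(s)|).$$
Let $(\xi,q,-\beta)$ be a proximal normal to this image at the point corresponding to $e\in\operatorname{Gr}F(\tau(s),\cdot)$. Then, for some $M$, the point $e$ minimizes
$$-\langle\xi,x\rangle-\langle q,v\rangle+\beta j^{-1}|v-x_j'(s)|+M|(x,v)-e|^2$$
over the graph. The sum rule gives $(\xi,q)\in N^*_{\operatorname{Gr}F(\tau(s),\cdot)}(e)+\{0\}\times|\beta|j^{-1}B$. Taking limits of proximal normals, we obtain, a.e. outside $I$,
$$\tilde p_j'(s)\in\operatorname{co}\{\xi\mid(\xi,q)\in N^*_{\operatorname{Gr}F(\tau(s),\cdot)}(x_j(s),x_j'(s))\text{ for some }q\in B(\tilde q_j(s),\lambda_0/j)\}.\tag{5.10}$$

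If $\lambda_0=0$, then $\mu_j=0$ and $P(T)=0$. By (5.10), (F1) and Gronwall's lemma, $P\equiv0$, which is excluded. So we take $\lambda_0=1$. The remaining conditions become
$$(-\tilde q_j(T),-\lambda_j)\in\partial^*d_{\operatorname{epi}g}(Z_j(T)),\tag{5.11}$$
$$(\tilde p_j(0),-\lambda_j)\in N^*_{\operatorname{epi}\varphi}\big(x_j(0),-w_j(0)-h_jj^{-2}\big)+j^{-1}B,\tag{5.12}$$
and, for a.e. $s$ and every velocity $\zeta$ allowed by (5.7) at $(s,Z_j(s))$,
$$\langle(\tilde q_j(s),\lambda_j),\zeta-Z_j'(s)\rangle\le j^{-1}|\zeta-Z_j'(s)|.\tag{5.13}$$

*Step 3. Return to $[0,1]$.* Write $\tilde p_j=p_j\circ\tau$, and let $\eta_j$ be the image of the measure $\nu_j\mu_j$ under $\tau$. Then $q_j^+(\tau(s))=\tilde q_j(s)$ for $s\notin I$ and for $s=T$.

The first two inequalities of (4.3) follow from (5.11) and $\mu_j([0,T])=1$. For the third, (5.6) gives $\langle\nu_j,\theta\circ\tau\rangle\le0$ $\mu_j$-a.e., and there are two cases.

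* If $b_j>0$, the gradients defining $\nu_j$ are taken at points where $\chi_j>0$. Then (5.6) gives $\langle\nu_j,\theta\circ\tau\rangle\le-1$, so $\int\langle\theta,d\eta_j\rangle\le-1$.
* If $b_j=0$, Lemma 5.5 shows that $Z_j(T)\notin\operatorname{epi}g$. Then $|(q_j^+(1),\lambda_j)|=1$ by (5.11) and (F2).

Hence (4.3) holds.

Next let $\Delta\times\{y\}\subset\Omega$, with $\Delta$ a compact interval. For large $j$ we have $y\in\Gamma(t')$ whenever $d_\Delta(t')\le2/j$. So $\chi_j(s,\cdot)$ is nonincreasing in the direction $y$ whenever $d_\Delta(\tau(s))\le1/j$. It follows that
$$\langle\nu_j(s),y\rangle\le0\quad\text{for }\mu_j\text{-a.e. }s\in\tau^{-1}(\Delta).\tag{5.14}$$
This gives condition (a) of Lemma 4.2. Conditions (b)–(d), with $\varepsilon_j=1/j$, follow from (5.9)–(5.13) and (F2), once $x_j$ and $x_j'$ are transported from $[0,T]\setminus I$ by $\tau$. A subsequence therefore converges to some $(\lambda,p,\eta)\in\mathcal M$.

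*Step 4. The times $t_i$.* The interval $I_i$ has length one and $\bar Z$ is constant on it. By (5.9) there is $s_j\in I_i$ at which (5.13) holds and $|Z_j'(s_j)|\le2C/j$. The vectors $\xi_j=\tilde q_j(s_j)$ are bounded, and by (5.14) they satisfy (4.4) at $t=t_i$. Along a further subsequence they converge to some $\xi\in\mathcal Q(t_i)$.

For $u\in U_i$, insert $\zeta=-h_jj^{-2}u_i-u$ in (5.13) at $s=s_j$. In the limit, $\langle(\xi,\lambda),u\rangle\ge0$. Thus $(\lambda,p,\eta)\in\mathcal M(t_i,U_i)$. $\square$

*Proof of Theorem 5.1.* Apply Lemma 4.2 with $x_j=\bar x$, $v_j=\bar x'$ and $\varepsilon_j=0$. Together with (4.2), it shows that $\mathcal M$ is compact and that every $\mathcal M(t,U)$ is closed. Since $\mathcal M(t,U\cup U')\subset\mathcal M(t,U)\cap\mathcal M(t,U')$, Lemma 5.6 shows that these sets have the finite intersection property. Hence some $(\lambda,p,\eta)\in\mathcal M$ belongs to all of them. It is nonzero by (4.3).

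Fix $t$. The compact sets
$$\{\xi\in\mathcal Q(t)\mid\langle(\xi,\lambda),u\rangle\ge0\},\qquad u\in T_x^\diamond V(t,\bar x(t)),$$
also have the finite intersection property. Choose $q(t)$ in their intersection, or $q(t)=q^+(t)$ if there is no such $u$. This proves (5.1). Since $q=q^+$ a.e., Theorem 3.4 and (M3) give (5.2). $\square$

*Proof of Corollaries 5.2 and 5.3.* For Corollary 5.2 take $\varphi(x)=-\bar w-\langle\xi(0),x-x_0\rangle$. For Corollary 5.3 take $\varphi=\widehat V$ on a small closed ball around $x_0$, and $\varphi=+\infty$ elsewhere. Both are initial costs. Apply Theorem 5.1 and suppose that $\lambda=0$.

By (5.1) and Proposition 3.2(ii) or (iii), $q$ vanishes on a dense set. So $q^+=0$ on $[0,1)$. As $g$ is Lipschitz, (M4) gives $q^+(1)=0$ too. By (M2) and (F1), $p$ is constant. Hence $\eta=-p(0)\delta_0$, and $-p(0)\in\Gamma(0)^\circ$.

If $\varphi$ is affine, (M4) gives $p(0)=0$. In the other case $\varphi$ is, near $x_0$, the sum of a Lipschitz function and the indicator of $K$. Then (M4) gives $p(0)\in N_K^*(x_0)\subset\Gamma(0)^\circ$, and (2.1) again yields $p(0)=0$. Thus the multiplier is zero, a contradiction.

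Therefore $\lambda>0$, and we divide by it. The identity in Corollary 5.2 follows from Proposition 3.2(ii). The last sentence of Corollary 5.3 follows from the facts recalled after (IP). $\square$

## 6. Sharpness of the sensitivity relations

We first show that (5.4) is strictly stronger than the earlier relations, even for smooth data satisfying (IP).

**Example 6.1.** In $\mathbb R^3$ let
$$K=\{x_2\le0\},\qquad F(x)=\{(0,\sin^2x_1-u,u)\mid0\le u\le2\},\qquad g(x)=x_3,\qquad x_0=0.$$
Conditions (A) and (IP) hold. The constraint at time $1$ requires $\int_t^1u\ge x_2+(1-t)\sin^2x_1$. It is thus optimal to use $u=0$ until the boundary is reached and $u=\sin^2x_1$ afterwards. Hence, on $K$,
$$V(t,x)=x_3+\max\{0,\,x_2+(1-t)\sin^2x_1\},\tag{6.1}$$
and $\bar x\equiv0$ is optimal. For any Borel measure $\mu\ge0$ of mass at most one, put
$$\eta=(0,\mu,0),\qquad p\equiv(0,-\mu([0,1]),-1),\qquad\text{so that}\quad q^+(t)=(0,-\mu((t,1]),-1).$$
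We have $\langle q^+(t),v\rangle\le0$ for all $x$ and $v\in F(x)$, so (M1)–(M3) hold. At $(x_1,0,0)$, with $x_1\ne0$ small, the subgradients of $\widehat V$ are $(-\sin2x_1,r-1,-1)$, $r\ge0$. Thus (5.3) holds as well. For $t<1$,
$$\partial_x^0V(t,0)=\{0\}\times[0,1]\times\{1\},\qquad\partial^0V(t,0)=\{0\}\times\partial_x^0V(t,0).$$
Since $H(t,0,q^+(t))=0$, every such $\mu$ satisfies the sensitivity relations of [2, 12].

On the other hand, $0\le V(t,x)-x_3\le x_1^2$ on $K$, so $\partial_x^\diamond V(t,0)=\{(0,0,1)\}$. Relation (5.4) determines the adjoint state and forces $\mu((0,1])=0$. The restriction to the cone matters: for $t<1$ the right-hand side of (6.1), read on all of $\mathbb R^3$, has the whole segment $\partial_x^0V(t,0)$ as its Michel–Penot gradient.

If only $u=0$ is allowed, (IP) fails, and for $t<1$ the function $V(t,\cdot)$ is infinite at points of $K$ arbitrarily close to $0$. Its nontangential gradient is still $(0,0,1)$, and Corollary 5.2 applies.

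The next theorem shows that the set in (5.4) cannot be replaced by a smaller closed convex one, even if that set may depend on the whole germ of $V$.

**Theorem 6.2.** *Let $K_0\subset\mathbb R^d$ be a closed convex cone with nonempty interior, possibly $\mathbb R^d$. Let $f:\mathbb R^d\to\mathbb R$ be Lipschitz and directionally differentiable at $0$. Let $\Sigma$ be a closed convex set that does not contain $\partial^\diamond f(0)$, formed with $G=\operatorname{Int}K_0$.*

*Then there is a Mayer problem with state $(x,r,c)\in K=K_0\times\mathbb R^2$, a locally Lipschitz cost and a constant convex $F$ satisfying (IP), such that:*

* *the zero arc is optimal, and $V(t,x,r,c)=f(x)+c$ near $(1/2,0)$ in $[0,1]\times K$;*
* *for $\Gamma\equiv\operatorname{Int}K$, no triple $(1,p,\eta)$ satisfying (M1), (M2) and (5.3) has an adjoint state with $-q(t)\in\Sigma\times\mathbb R^2$ at any time $t$.*

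*Proof.* We may assume that $f(0)=0$. Let $W$ be the directional derivative of $f$ at $0$. By Proposition 3.2(iii) and homogeneity, there is a unit vector $y\in\operatorname{Int}K_0$ with $\xi=\nabla W(y)\notin\Sigma$. Choose $\varepsilon>0$ with $B(\xi,\varepsilon)\cap\Sigma=\emptyset$, and let $\pi$ be the orthogonal projection onto $y^\perp$.

*Step 1. Two bounds for $f$.* We have $W(y)=\langle\xi,y\rangle$. Hence, for small $\delta>0$, the convex cone $E=\{x\mid|\pi x|\le\delta\langle x,y\rangle\}$ lies in $K_0$, and $|W(x)-\langle\xi,x\rangle|\le\varepsilon|\pi x|$ on $E$.

Since $f$ is Lipschitz, $|f(x)-W(x)|\le|x|a(|x|)$ for some bounded nondecreasing $a\ge0$ with $a(0+)=0$. For large $M_0$, the convex Lipschitz function
$$b(x)=\varepsilon|\pi x|+M_0d_E(x)+\int_0^{2|x|}a(s)\,ds$$
therefore satisfies $f_-\le f\le f_+$, where $f_\pm=\langle\xi,\cdot\rangle\pm b$. Its directional derivative at $0$ equals $\varepsilon|\pi x|$ for $x\in E$.

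*Step 2. The problem.* Let $\Psi(x,s)$ equal $f_+(x)$ for $s\le1/6$, $f(x)$ for $1/3\le s\le2/3$, and $f_-(x)$ for $s\ge5/6$. On the two remaining intervals let it be affine in $s$. Then $\Psi$ is locally Lipschitz, nonincreasing in $s$, and $M$-Lipschitz in $x$ for some $M$. Put
$$F=\{(uy,v,Mu)\mid0\le u\le1,\ |v|\le1\},\qquad g(x,r,c)=\Psi(x,|r|)+c.$$
Condition (IP) holds because $y\in\operatorname{Int}K_0$. Using $u>0$ never lowers the cost, so on $K$
$$V(t,x,r,c)=\Psi(x,|r|+1-t)+c.$$
This gives the stated form of $V$ near $(1/2,0)$. The zero arc is optimal since $\Psi(0,\cdot)=0$.

*Step 3. The adjoint states.* As $F$ is constant, so is $p$. By (M1), both $q(t)-p(0)$ and $q^+(1)-q(t)$ belong to $K^\circ$. Near the origin $g=f_+(x)+c$, while $\widehat V=-f_-(x)-c$ on $K$. These two functions are convex.

Let $\zeta$ be the $x$-component of $-q(t)$. The two inclusions (5.3) give, respectively,
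$$\langle\zeta-\xi,x\rangle\le\varepsilon|\pi x|,\qquad\langle\xi-\zeta,x\rangle\le\varepsilon|\pi x|\qquad\text{for all }x\in E.$$
Take $x=y$, and then $x=y+e$ with $e\perp y$ and $|e|\le\delta$. It follows that $|\zeta-\xi|\le\varepsilon$, so $\zeta\notin\Sigma$. $\square$

**Remark 6.3.** The convex hull in Proposition 3.2(iii) cannot simply be omitted. Take $K_0=\mathbb R^2$, $f(x)=|x_1|-|x_2|$ and any $\xi\in\partial^\diamond f(0)=[-1,1]^2$. Carry out Step 2 with any unit vector $y$ and
$$f_+(x)=|x_1|+\xi_2x_2,\qquad f_-(x)=\xi_1x_1-|x_2|.$$
Then (5.3) forces $-q\equiv(\xi,0,1)$. Thus each point of the square gives the only possible adjoint state of some problem with this germ of $V$.
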